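# Changes of variables and the size of chain event graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A chain event graph need not be drawn on the variables in which a problem was first measured. We ask whether this freedom can make a complex Bayesian network simple. Consider a network on $n$ variables with $k$ states each, with generic probability tables and a moral graph of pathwidth $w$. We prove that the smallest chain event graph for its distribution, over all event trees on its sample space, has between $k^{w+1}$ and $nk^{w+1}$ directed edges. Our main theorem shows that a lower bound $k^{\Omega(w)}$ survives an arbitrary injective change of variables combined with hidden positions. The same holds for the total table size of junction trees with hidden variables, with treewidth in place of pathwidth. Approximation behaves differently. For fixed $k$, bounded moral degree and uniformly random tables, there are constants $c,C>0$ such that, with high probability, $O(n^2)$ edges suffice for total variation error $e^{-cn}$, whereas error $e^{-Cn}$ still requires $k^{w+1}$ edges.

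## 1 Introduction

The cost of working with a discrete Bayesian network (BN) is usually measured by a width of its moral graph. But the graph belongs to one particular choice of variables. If $g$ is invertible then $g(X)$ describes the same experiment as $X$, and it may have a quite different graph.

Smith and Anderson [16] made this observation one of their reasons for introducing the chain event graph (CEG). A CEG is built from an event tree, and suitable variables are read from it afterwards. They also asked when a BN has a compact CEG, and studied that question for trees which take the given variables in some order. Here we put the two ideas together. *How small can a CEG of a BN be when we are free to choose the variables?*

The gain can be enormous. Take any directed acyclic graph on $n$ vertices, with parent sets $Q_i$, and suppose that
$$X_i=\sum_{j\in Q_i}X_j+\varepsilon_i \pmod k$$
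for independent $\varepsilon_1,\dots,\varepsilon_n$. This extends Model 2 of [16]. The map $X\mapsto\varepsilon$ is invertible, so the distribution has a CEG with $nk$ edges, however complicated the graph. For other tables no such transformation suggests itself. However, there are $(k^n)!$ bijections to choose from, and the choice may depend on the tables.

Existing lower bounds keep the given variables. Chandrasekaran, Srebro and Harsha [6] show, under complexity assumptions, that large treewidth makes inference hard. Amarilli *et al* [2] prove bounds exponential in pathwidth and treewidth for diagrams and circuits representing monotone formulae of bounded arity and degree. Komarath, Pandey and Rahul [11] show that these widths give the exact exponents for monotone computation of homomorphism polynomials. Auxiliary or hidden variables are treated in [8, 12], again alongside the original ones.

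Changes of variables have been studied from other directions. Görgen and Smith [9] describe operations which pass between equivalent staged trees and create new variables on the way. Discrete normalising flows [17] and independent component analysis over finite alphabets [13] search for a bijection that simplifies a distribution. Papamakarios *et al* [14] point out that a permutation cannot always produce independent coordinates. Van den Berg *et al* [4] show that it can once the alphabets are sufficiently enlarged. We know of no earlier result relating the size of the best transformed model to the width of the original graph.

We obtain three results.

1. For generic tables, no event tree improves on the best ordering of the given variables by more than a factor $n$ (theorem 1).

2. For generic tables, the size remains exponential in the width when an arbitrary injective change of variables is combined with hidden variables (theorem 2 and corollary 1). The relevant width is pathwidth for CEGs and treewidth for junction trees. This holds for every graph and every $k\ge2$, with no degree bound or complexity assumption.

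3. For fixed $k$, bounded moral degree and uniformly random tables, with high probability a CEG of quadratic size gives exponentially small error. The lower bound of theorem 1 returns at a second, smaller, exponential error (theorem 3).

The second result needs the most work. Once the atoms have been rearranged, the past and future of a cut need have nothing to do with subsets of the original variables, so the usual rank arguments have nowhere to start. We show that any cut of low rank must resemble, piece by piece, a small separation of the original graph.

Section 2 fixes our notation. Section 3 treats observed positions, section 4 hidden ones and section 5 approximation. We close with the limits of these results.

## 2 Some Background on Widths and the CEG

### 2.1 Bayesian networks and their widths

Let $V=\{1,\dots,n\}$ and let $X=(X_i:i\in V)$ have sample space $\mathbb X=\{1,\dots,k\}^V$, where $k\ge2$. Write $N=k^n$. Given a directed acyclic graph on $V$ with parent sets $Q_i$, a BN distribution has the form
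$$p(x)=\prod_{i\in V}\theta_i(x_i\mid x_{Q_i}).$$
The numbers $\theta_i(a\mid u)$ are its *primitive probabilities*. Call $\theta_i$ a *table*, $\theta_i(\cdot\mid u)$ a *row* and $F_i=\{i\}\cup Q_i$ a *family*. The *moral graph* $\mathcal G$ joins two vertices when they lie in a common family.

**Definition 1** *Call $p$* generic *if its primitive probabilities are positive and the free primitives $\theta_i(a\mid u)$, $a<k$, are algebraically independent over the rationals.*

Lebesgue almost every choice of tables is generic.

A *tree decomposition* of a graph is a tree whose nodes carry sets of vertices, called bags. Every edge must lie in a bag, and the bags containing a given vertex must form a non-empty subtree. The *treewidth* $\mathrm{tw}$ is one less than the smallest possible size of a largest bag. The *pathwidth* $\mathrm{pw}$ is defined in the same way, with the tree required to be a path.

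We use a standard description of these numbers. Cops are placed on vertices and removed from them, while a robber runs at any speed along paths free of cops. If the robber is visible, then $t$ cops can catch him if and only if $t\ge\mathrm{tw}+1$ [15]. If he is invisible, the condition is $t\ge\mathrm{pw}+1$ [5, 10]. In both statements the cops may let the robber back into territory already searched.

### 2.2 CEGs without preferred variables

The vertices of a CEG are the positions of a staged tree together with a sink [16]. We need only its directed part. This is an acyclic multigraph with one root and one sink, and with a probability distribution on the edges leaving each position. Its root-to-sink paths are the atoms, and the probability of a path is the product of its edge probabilities. The *size* of a CEG is its number of directed edges.

Conversely, any such multigraph yields a CEG of no greater size. Contract each edge that is the only one leaving its vertex, unfold the result into a tree, and put the copies of each vertex into one stage.

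**Definition 2** *For a distribution $q$ on $\mathbb X$, let $\sigma(q)$ be the least size of a CEG whose root-to-sink paths can be matched bijectively with $\mathbb X$ so that the path matched with $x$ has probability $q(x)$.*

Thus $\sigma(q)$ depends only on the unordered list of the probabilities $q(x)$. The CEG is not required to display all the independencies of $q$. Lower bounds on $\sigma$ therefore apply in particular to CEGs that do.

**Definition 3** *A* labelled CEG *has a symbol on each directed edge. It* represents *$q$ if the word read along a random root-to-sink path has the distribution of $g(X)$, where $X\sim q$ and $g$ is some injective map from $\mathbb X$ to words.*

Many paths may carry the same word, so the positions of a labelled CEG are hidden. Any hidden Markov chain for $g(X)$, unrolled in time, is an example.

## 3 CEGs with Observed Positions

Two paths through the same position can exchange their futures, and this leaves the product of their probabilities unchanged. In a generic BN such coincidences have only one explanation.

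**Definition 4** *A positive distribution $q$ on $\mathbb X$ has the* exchange property *if $q(x)q(z)=q(y)q(y')$ implies that $\{x_F,z_F\}=\{y_F,y'_F\}$, as multisets, for every family $F$.*

**Theorem 1** *Let $w=\mathrm{pw}(\mathcal G)$. If $q$ has the exchange property then $\sigma(q)\ge k^{w+1}$. Every generic BN distribution $p$ has this property, and*
$$k^{w+1}\le\sigma(p)\le nk^{w+1}.$$

**Proof.** Take a CEG for $q$ and one of its vertices $v$. Let $x(a,b)$ be the atom which follows the path $a$ from the root to $v$ and then the path $b$ to the sink. Call a variable *upstream* at $v$ if its value can be changed by changing $a$ alone. Call it *downstream* if its value can be changed by changing $b$ alone.

No family $F$ contains both an upstream and a downstream variable. To see this, put $u(a,b)=x(a,b)_F$. The exchange property gives
$$\{u(a,b),u(a',b')\}=\{u(a,b'),u(a',b)\}. \tag{1}$$
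If $u(a,b)\ne u(a',b)$, then (1) forces $u(a,b')=u(a,b)$ for every $b'$. Applying (1) with any $a''$ in place of $a'$ now gives $u(a'',b')=u(a'',b)$. So $u$ does not depend on its second argument.

Fix a root-to-sink path with vertices $v_0,\dots,v_m$. Let $U_j$ and $D_j$ be the sets of upstream and downstream variables at $v_j$. The $U_j$ increase from $U_0=\emptyset$ and the $D_j$ decrease to $D_m=\emptyset$. Put
$$K_j=V\setminus(U_{j-1}\cup D_j),\qquad 1\le j\le m.$$
Each variable lies in an interval of these sets. Given a family $F$, take the least $j\ge1$ with $F\cap D_j=\emptyset$. Either $j=1$ or $F$ meets $D_{j-1}$, and in both cases $F$ misses $U_{j-1}$. Hence $F\subseteq K_j$. The $K_j$ therefore form a path decomposition of $\mathcal G$, and some $K_j$ has at least $w+1$ elements.

All atoms using the $j$th edge of our path agree on $K_j$. So every path contains an edge used by at most $N/k^{w+1}$ paths. There are $N$ paths, and hence at least $k^{w+1}$ edges.

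If $p$ is generic, an equation $p(x)p(z)=p(y)p(y')$ is a polynomial identity in the free primitives. The primitives are pairwise non-proportional polynomials of degree one. By unique factorisation the same primitives occur on both sides, which is the exchange property.

For the upper bound, number the variables in order of first appearance in an optimal path decomposition. Let $\partial_j$ consist of those $i\le j$ with a neighbour greater than $j$. The first bag containing $j+1$ also contains $\partial_j$, so $|\partial_j|\le w$. By separation in $\mathcal G$, the distribution of $X_{j+1}$ given its predecessors depends only on $X_{\partial_j}$. Also $\partial_{j+1}\subseteq\partial_j\cup\{j+1\}$. The pairs $(j,x_{\partial_j})$, $0\le j<n$, can therefore serve as positions, each with $k$ outgoing edges. ■

The step from a path decomposition to a count of edges is that of [11]. The exchange property makes it available when the edges have no given relation to the variables.

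## 4 Hidden Positions and Hidden Variables

### 4.1 Splits and their ranks

Hidden positions impose rank conditions rather than equalities between products.

**Notation 1** *A* split *is a pair $(A,B)$ of functions of the atom $x$ which together determine $x$. For a complex function $f$ on the atoms, $M(f)$ is the matrix with entry $f(x)$ in row $A(x)$ and column $B(x)$, and with zeros in all unoccupied cells.*

If $A$ and $B$ are independent given a possibly hidden variable with $s$ values, then $\operatorname{rank}M(p)\le s$. We first remove the constraint that rows of tables sum to one.

**Lemma 1** *Let $p$ be generic and suppose $\operatorname{rank}M(p)\le s$. Then $\operatorname{rank}M(f)\le s^2$ for every $f(x)=\prod_i\psi_i(x_i,x_{Q_i})$ with complex $\psi_i$.*

**Proof.** The minors of order $s+1$ are integer polynomials in the free primitives, so they vanish identically. The bound $s$ thus holds for all complex tables whose rows sum to one.

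Fix non-zero numbers $h(1),\dots,h(k)$ with sum zero, and put $\zeta_i(u)=\sum_a\psi_i(a,u)/h(a)$. Upper bounds on rank pass to limits, so we may assume that no $\zeta_i(u)$ is zero. Then $f=f_1f_2$, where
$$f_1(x)=\prod_i\frac{\psi_i(x_i,x_{Q_i})}{h(x_i)\zeta_i(x_{Q_i})},\qquad f_2(x)=\lim_{t\to\infty}t^{-n}\prod_i\Big(\frac1k+t\,h(x_i)\zeta_i(x_{Q_i})\Big).$$
In both products the rows sum to one. So $M(f_1)$ and $M(f_2)$ have rank at most $s$, and their entrywise product $M(f)$ has rank at most $s^2$. ■

We next pass to binary variables. Throughout section 4, logarithms and entropies are to base two. Let $b=\lfloor\log k\rfloor$, keep $2^b$ values of each variable, and code them by $b$ bits. This identifies a subset of $\mathbb X$ with $\Omega=\{0,1\}^{V'}$, where $V'$ has $\nu=bn$ elements. Let $\mathcal G'$ join two bits if they belong to the same variable or to adjacent variables. Then
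$$\mathrm{tw}(\mathcal G')+1\ge b(\mathrm{tw}(\mathcal G)+1),\qquad \mathrm{pw}(\mathcal G')+1\ge b(\mathrm{pw}(\mathcal G)+1). \tag{2}$$
Indeed, replace each bag of a decomposition of $\mathcal G'$ by the set of variables all of whose bits it contains. Every clique lies in a bag and subtrees intersect in subtrees, so this gives a decomposition of $\mathcal G$.

**Definition 5** *A split of $\Omega$ is* $r$-narrow *if $\operatorname{rank}M(f)\le r$ whenever $f$ is a product of complex functions of single bits and of pairs of bits adjacent in $\mathcal G'$.*

Such an $f$, extended by zero to $\mathbb X$, has the form required in lemma 1. So for generic $p$, a split with $\operatorname{rank}M(p)\le s$ restricts to an $s^2$-narrow split of $\Omega$.

The *density* of $E\subseteq\Omega$ is $|E|/|\Omega|$. For $W\subseteq V'$, say that $A$ *predicts $W$ on $E$ with $d$ errors* if some function of $A(x)$ differs from $x_W$ in at most $d$ places for all $x\in E$. For any random atom $X$ of $E$ this gives
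$$H(X_W\mid A)\le\log\sum_{j\le d}\binom{|W|}{j}\le\log\big(8^d(9/8)^{|W|}\big)\le\frac{|W|}5+3d. \tag{3}$$

### 4.2 Information, rectangles and disjoint sets

The first lemma is a form of the familiar bound on mutual information by rank.

**Lemma 2** *Let $E\subseteq\Omega'\subseteq\Omega$, with $|E|\ge\delta|\Omega'|>0$ and $\operatorname{rank}M(1_{\Omega'})\le r$. For a uniform atom of $E$ we have $I(A;B)\le\log(r/\delta^2)$.*

**Proof.** Let $\rho(x)$ and $\gamma(x)$ count the atoms of $\Omega'$ in the row and the column of $x$. By Cauchy–Schwarz, the matrix with entries $(\rho(x)\gamma(x))^{-1/2}$, $x\in\Omega'$, has operator norm at most one. Its rank is at most $r$, so $\sum_{x\in\Omega'}1/(\rho(x)\gamma(x))\le r$.

Mutual information is at most the relative entropy to any product distribution. Take the product of the margins of the uniform distribution on $\Omega'$. Jensen's inequality gives
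$$I(A;B)\le\frac1{|E|}\sum_{x\in E}\log\frac{|\Omega'|^2}{|E|\rho(x)\gamma(x)}\le\log\frac{r|\Omega'|^2}{|E|^2}.\qquad ■$$

Call $z\in E$ a *partner* of $x\in E$ if $E$ contains an atom $y$ in the cell $(A(x),B(z))$ and an atom $y'$ in the cell $(A(z),B(x))$, and
$$x+z=y+y'\quad\text{in }\mathbb Z^{V'}.$$
For partners, exchanging the values of $A$ amounts to exchanging some of the original bits. We find partners by adding random phases to a standard count of four-cycles through singular values (see, for example, [3]).

**Lemma 3** *For an $r$-narrow split, every set $E$ of density $\delta$ contains at least $\delta^4|\Omega|^2/r$ ordered pairs of partners.*

**Proof.** For $\phi\in[0,2\pi)^{V'}$ let $f(x)=e^{\mathrm i\phi\cdot x}$, $M=M(f)$ and $M_E=M(f1_E)$. Write $\|\cdot\|_t$ for the $\ell^t$ norm of the singular values. Since $M$ has rank at most $r$, Hölder's inequality gives
$$|E|=\operatorname{tr}(M_EM^*)\le\|M_E\|_4\|M\|_{4/3}\le\|M_E\|_4\,r^{1/4}|\Omega|^{1/2}.$$
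So $\|M_E\|_4^4\ge\delta^4|\Omega|^2/r$ for every $\phi$. Now $\|M_E\|_4^4=\operatorname{tr}\big((M_EM_E^*)^2\big)$ is the sum of $e^{\mathrm i\phi\cdot(x+z-y-y')}$ over the pairs $x,z\in E$ for which $y,y'\in E$ exist. Its average over $\phi$ is the number of pairs of partners. ■

The bits that are exchanged may vary from one pair to another. The next lemma finds a single set that nearly describes many of the exchanges. It is related to the results of Alon and Frankl [1] on families with many disjoint pairs, but we need an error that does not grow with $\nu$. The proof uses conditionally independent copies, as in [18].

**Lemma 4** *Let $S,T$ be disjoint random subsets of $V'$ and let $Z=S\cup T$. Suppose that $H(Z)\ge\nu-\lambda$ and $I(S;T)\le\lambda$, where $\lambda\ge2$. Then there is a fixed $L\subseteq V'$ such that at least $2^{\nu-5\lambda}$ values of $Z$ arise from possible pairs $(S,T)$ with*
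$$|S\cap L|+|T\setminus L|\le54\lambda. \tag{4}$$

**Proof.** Form a Markov chain $T',S',T,S$ in which $(S',T')$, $(S',T)$ and $(S,T)$ all have the given distribution. Put $Z'=S'\cup T$. Since $I(Z';T')\le I(S';T')\le\lambda$, we have $H(Z'\mid T')\ge\nu-2\lambda$. The part of $Z'$ outside $T'$ contributes at most $\nu-\mathbb E|T'|$, and $Z'\cap T'=T\cap T'$. Hence
$$H(T\cap T'\mid T')\ge\mathbb E|T'|-2\lambda.$$
By the Markov property, $I(T;S\mid T')\le I(T,T';S)\le\lambda$ and $I(T;S'\mid T')\le I(T;S',T')\le\lambda$. Therefore
$$H(T\cap T'\mid T',S)\ge\mathbb E|T'|-3\lambda,\qquad H(T\cap T'\mid T',S')\ge\mathbb E|T'|-3\lambda. \tag{5}$$

Let $t_i=P(i\in T\mid S')=P(i\in T'\mid S')$. The first entropy in (5) is at most $\mathbb E|T'\setminus S|$, because $T$ avoids $S$. The second is at most $\mathbb E\sum_it_ih(t_i)$, where $h$ is the binary entropy function. As $S$ and $T'$ are independent given $S'$, we obtain
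$$\mathbb E\sum_{i\in S}t_i=\mathbb E|S\cap T'|\le3\lambda,\qquad \mathbb E\sum_it_i(1-h(t_i))\le3\lambda.$$
Put $L(S')=\{i:t_i>1/5\}$. The first inequality gives $\mathbb E|S\cap L(S')|\le15\lambda$. Since $h(1/5)<3/4$, the second gives $\mathbb E|T\setminus L(S')|\le12\lambda$. So (4) holds for $L(S')$ with probability at least one half.

Let $\eta2^\nu$ be the largest number of values of $Z$ obtainable under (4) for a fixed $L$. Conditioning on $S'$ and on whether (4) holds for $L(S')$ gives
$$H(Z\mid S')\le1+\nu-\tfrac12\log(1/\eta).$$
But $I(Z;S')\le I(T;S')\le\lambda$, so $H(Z\mid S')\ge\nu-2\lambda$. Thus $\log(1/\eta)\le4\lambda+2\le5\lambda$. ■

### 4.3 Recovering separations from a split

We can now show that the original variables are visible in every narrow split.

**Lemma 5** *Let $(A,B)$ be $r$-narrow, let $0<\delta<1$ and put $\lambda=\log(16r/\delta^4)$. Apart from a set of density less than $\delta$, $\Omega$ can be partitioned into* pieces *of density at least $2^{-5\lambda}$. Each piece $E$ has a set $L\subseteq V'$ such that*

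1. *on $E$, $A$ predicts $L$ and $B$ predicts $V'\setminus L$, each with $54\lambda$ errors;*
2. *some set of at most $1200\lambda$ vertices meets every edge of $\mathcal G'$ between $L$ and $V'\setminus L$.*

**Proof.** It suffices to find one piece inside any set of density at least $\delta$, since we can then remove it and repeat.

Let $\rho(x)$ and $\gamma(x)$ count the atoms of $\Omega$ in the row and column of $x$. Distinct atoms occupy distinct cells, so $\sum_x\rho(x)\gamma(x)\le|\Omega|^2$. Discard from our set the atoms with $\rho(x)\gamma(x)>2|\Omega|/\delta$. What remains has density at least $\delta/2$. By lemma 3, one of its atoms $x$ has at least $\delta^3|\Omega|/(8r)$ partners in it.

Let $z$ be a uniformly chosen partner of $x$, with associated atoms $y,y'$. Let $S$ and $T$ be the sets of bits at which $y$ and $y'$ respectively differ from $x$. Since $x+z=y+y'$, these sets partition the set of bits at which $z$ differs from $x$. Hence
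$$H(S,T)=H(S\cup T)=H(z)\ge\nu-\log(8r/\delta^3)\ge\nu-\lambda.$$
Also $H(S)+H(T)\le\log(\rho(x)\gamma(x))\le\nu+\log(2/\delta)$, so $I(S;T)\le\lambda$.

Take $L$ from lemma 4, and let $E$ consist of the partners satisfying (4). It has density at least $2^{-5\lambda}$. The atom $y'$ is a function of $A(z)$ and differs from $z$ exactly on $S$. The atom $y$ is a function of $B(z)$ and differs from $z$ exactly on $T$. This proves the first assertion.

For the second, take a maximal matching among the edges between $L$ and its complement. Let $W$ be the set of its endpoints in $L$. Partition $\Omega$ according to the values of $x_i+x_j \bmod 2$ on the matching edges $ij$. Some class $\Omega'$ satisfies $|E\cap\Omega'|\ge2^{-5\lambda}|\Omega'|$. Let $X$ be uniform on $E\cap\Omega'$.

Narrowness gives $\operatorname{rank}M(1_{\Omega'})\le r$, so $I(A;B)\le11\lambda$ by lemma 2. The bits in $W$ are uniform on $\Omega'$, so $H(X_W)\ge|W|-5\lambda$. On $E\cap\Omega'$ both $A$ and $B$ predict $W$ with $54\lambda$ errors, since $B$ can use the other ends of the matching. By (3),
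$$|W|-5\lambda\le H(X_W)\le I(A;B)+H(X_W\mid A)+H(X_W\mid B)\le\tfrac25|W|+335\lambda.$$
So $|W|\le600\lambda$, and the endpoints of the matching form the required set. ■

### 4.4 Assembling the separations

**Definition 6** *A* layout of size $s$ *for $p$ consists of functions $Y_1,\dots,Y_m$ of $X$ which together determine $X$, and a tree with leaves $Y_1,\dots,Y_m$ whose internal vertices have degree three. We require that*

1. *$m\le s$ and each $Y_j$ takes at most $s$ values;*
2. *for each edge, the split formed by the variables on its two sides has $\operatorname{rank}M(p)\le s$.*

*The layout is* linear *if its internal vertices, if any, form a path.*

The functions $Y_j$ may depend on $p$ and need not be easy to compute. Some combinations of their values may be impossible. Only ordinary rank is involved, so tensor trains and tree tensor networks with signed or complex entries are covered.

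**Theorem 2** *There is an absolute constant $c_0>0$ such that every layout of a generic BN distribution has size*
$$s\ge k^{c_0(\mathrm{tw}(\mathcal G)+1)},$$
*and every linear layout has size*
$$s\ge k^{c_0(\mathrm{pw}(\mathcal G)+1)}.$$

**Proof.** If $m\le2$ then $k^n\le s^2$, which suffices. Assume $m\ge3$. By lemma 1 every edge of the layout gives an $r$-narrow split of $\Omega$, with $r=s^2$. Put $\delta=1/(4s)$, so that $\lambda=12+6\log s\le18\log s$.

Apply lemma 5 to each edge joining internal vertices. For each piece, assign $L$ to the side of the edge carrying $A$, and $V'\setminus L$ to the other side. For the edge at a leaf $Y_j$, use the level sets of $Y_j$ as pieces, and assign $\emptyset$ to the leaf and $V'$ to the other side. Assertions 1 and 2 of lemma 5 then hold trivially. Every edge has at most $2^{5\lambda}$ pieces.

We first choose one piece for each edge. At an internal vertex, call the intersection of three pieces, one from each incident edge, an *overlap*. The atoms left uncovered at some edge have density at most $s\delta=1/4$. Those lying in some overlap of density below $2^{-16\lambda}$ have density at most $s2^{15\lambda}2^{-16\lambda}\le1/4$. Fix an atom of neither kind, and at each edge $e$ use the piece containing it. The two sides of $e$ now carry complementary subsets of $V'$. The edges of $\mathcal G'$ between these subsets are met by a set $C_e$ of at most $1200\lambda$ vertices.

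Consider an internal vertex $v$. Let $A_1,A_2,A_3$ be the vectors of variables in its three branches, and let $L_1,L_2,L_3$ be the sets assigned to these branches. We claim that
$$W_v=V'\setminus(L_1\cup L_2\cup L_3)$$
is small. Let $X$ be uniform on the chosen overlap at $v$, and write $U=X_{W_v}$. Any two of $A_1,A_2,A_3$ predict $W_v$ with $54\lambda$ errors, and all three determine $U$. So
$$\begin{aligned}
H(U)&=I(U;A_1)+I(U;A_2\mid A_1)+I(U;A_3\mid A_1,A_2)\\
&\le I(A_1;A_2,A_3)+H(U\mid A_2,A_3)\\
&\quad+I(A_2;A_1,A_3)+H(U\mid A_1,A_3)+H(U\mid A_1,A_2).
\end{aligned}$$
The overlap has density at least $2^{-16\lambda}$. So $H(U)\ge|W_v|-16\lambda$, and lemma 2 bounds each of the last two mutual informations by $33\lambda$. With (3) we obtain
$$|W_v|-16\lambda\le66\lambda+\tfrac35|W_v|+486\lambda,$$
that is, $|W_v|\le1420\lambda$.

We now catch a visible robber in $\mathcal G'$ by walking through the layout, away from a leaf. While we are at an edge $e$, the cops occupy $C_e$ and the robber is in the set assigned to the side ahead. Initially that set is $V'$.

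Let $v$ be the next vertex, let the branch behind us be the first, and let $e_2,e_3$ be the other edges at $v$. Place further cops on $C_{e_2}\cup C_{e_3}\cup W_v$. The robber cannot enter $L_1$ while $C_e$ is occupied. If he is not caught, he is therefore in $L_j$ for $j=2$ or $j=3$. Remove all cops except those on $C_{e_j}$, and move to $e_j$. The set assigned to a leaf is empty, so the walk ends in a capture. It uses at most $5020\lambda$ cops.

In a linear layout, start from a leaf at one end. At every step at most one branch ahead is not a leaf, so the cops need not see the robber.

Hence $\mathrm{tw}(\mathcal G')+1\le10^5\log s$, and in the linear case the same bound holds for $\mathrm{pw}(\mathcal G')+1$. Since $b\ge\frac12\log k$, the theorem follows from (2) with $c_0=1/(2\cdot10^5)$. ■

**Corollary 1** *Let $X$ have a generic BN distribution $p$.*

1. *Every labelled CEG representing $p$ has size at least $k^{c_0(\mathrm{pw}(\mathcal G)+1)}-1$.*
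2. *Let $g$ be injective, and suppose that $g(X)=(Y_1,\dots,Y_m)$ is the observed part of a discrete graphical model, possibly with hidden variables. Then the clique tables of any junction tree for that model have at least $k^{c_0(\mathrm{tw}(\mathcal G)+1)}$ entries in total.*

**Proof.** Suppose the labelled CEG has size $t$. Pad its words with blanks to length $t$, and let $Y_j$ be the $j$th symbol. It takes at most $t+1$ values. The first $j$ symbols are independent of the rest given the vertex reached after $j$ steps, where a finished path waits at the sink. There are at most $t+1$ vertices, so we have a linear layout of size $t+1$.

Now suppose the junction tree has $s$ entries. After discarding constant $Y_j$, we have $m\le s$, and each $Y_j$ takes at most $s$ values. Attach a leaf for each $Y_j$ to a clique containing it. Replace cliques of high degree by trees of copies, prune the branches carrying no such leaf, and suppress vertices of degree two. The two sides of each remaining edge are independent given a subset of a clique, which has at most $s$ configurations. This is a layout of size $s$. ■

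The original variables already give sizes at most $nk^{\mathrm{pw}+1}$ and $nk^{\mathrm{tw}+1}$ respectively. So, apart from the factor $n$, new variables and hidden variables together can save at most a fixed power. For example, a generic binary BN on a $t\times t$ grid needs size $2^{\Omega(t)}$ in either representation, however its sample space is recoded.

## 5 Approximating BNs with Compact CEGs

One might expect these bounds to persist when a small error is allowed. They do not, because a BN distribution is a mixture of product distributions, and after rearrangement a few of the components can stand in for all the others. We select them by moment matching, a device used for sums of independent variables in [7].

**Theorem 3** *Fix $k$ and $\Delta$. Suppose that $\mathcal G$ has maximum degree at most $\Delta$, and that all rows of all tables are independent and uniform on the simplex. There are $c,C>0$, depending only on $k$ and $\Delta$, such that the following hold with probability tending to one as $n\to\infty$, uniformly over the graphs.*

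1. *Some distribution $q$ on $\mathbb X$ has $\|p-q\|_1\le e^{-cn}$ and $\sigma(q)\le Cn^2$.*
2. *Every distribution $q$ on $\mathbb X$ with $\|p-q\|_1\le e^{-Cn}$ has $\sigma(q)\ge k^{\mathrm{pw}(\mathcal G)+1}$.*

**Proof.** All constants below depend only on $k$ and $\Delta$. The tables are independent and of bounded size. Apply Chebyshev's inequality to the sums of the logarithms of their smallest and of their largest entries. This gives $\alpha,\beta>0$ such that, with probability tending to one,
$$e^{-\alpha n}\le p(x)\le e^{-\beta n}\quad\text{for all }x. \tag{6}$$

*Part 1.* Choose a set $I$ of $\lfloor\epsilon n\rfloor$ pairwise non-adjacent vertices of $\mathcal G$, where $\epsilon=\min\{1/(\Delta+1),\beta/(2\ln k)\}$. A configuration $z$ of the other variables defines a *block* of $k^{|I|}$ atoms. On this block
$$p(x)=p(z)\prod_{i\in I}p_i(x_i\mid z),\qquad p(z)\le e^{-\beta n/2}.$$
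Here $p_i(\cdot\mid z)$ depends only on the tables of $i$ and its children, and on the values of the neighbours of $i$. No family contains two members of $I$. So the random functions
$$\chi_i(\tau)=\max_z\Big|\sum_ap_i(a\mid z)^{1+\mathrm i\tau}\Big|^2,\qquad i\in I,$$
are independent.

We claim that $\mathbb E\chi_i(\tau)\le1-\kappa$ for all $|\tau|\ge1$, with a constant $\kappa>0$. For a given $z$ the squared modulus is at most
$$1-2p_i(1\mid z)p_i(2\mid z)(1-\cos\tau\ell),\qquad \ell=\ln\frac{p_i(1\mid z)}{p_i(2\mid z)}.$$
The variable $\ell$ is a standard logistic variable, coming from the table of $i$, plus an independent term. The logistic density is unimodal and at most $1/4$, so $\tau\ell$ modulo $2\pi$ has density at most one. Further, each $p_i(a\mid z)$ is at least the product of the smallest entries of at most $\Delta+1$ tables. A union bound over the at most $k^\Delta$ relevant configurations shows that $\chi_i(\tau)\le1-2\kappa$ with probability at least one half, if $\kappa$ is small enough. As $\chi_i\le1$, the claim follows.

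By independence and Markov's inequality, with probability tending to one,
$$\int_{|\tau|\ge1}\prod_{i\in I}\chi_i(\tau)\,\frac{d\tau}{1+\tau^2}\le e^{-c_1n} \tag{7}$$
for a constant $c_1>0$. Fix tables satisfying (6) and (7).

Let $J=\lceil e^2\alpha n\rceil$. Associate with the block $z$ the vector in $\mathbb R^{J+2}$ whose entries are $1$ and the sums $\sum_{x\in z}p(x)(\ln p(x))^j$, $0\le j\le J$. By Carathéodory's theorem for cones, the sum of all these vectors equals a combination with weights $m_z\ge0$, at most $J+2$ of which are non-zero. In particular $\sum_z(m_z-1)=0$ and $\sum_z|m_z-1|p(z)\le2$. Put
$$\Phi(\tau)=\sum_z(m_z-1)\sum_{x\in z}p(x)^{1+\mathrm i\tau}.$$
Its Taylor coefficients at zero vanish up to order $J$. Hence
$$|\Phi(\tau)|\le\frac{2(\alpha n)^{J+1}}{(J+1)!}\le2e^{-J}\quad(|\tau|\le1),\qquad |\Phi(\tau)|^2\le4\prod_{i\in I}\chi_i(\tau)\quad(\text{all }\tau). \tag{8}$$

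Let $N_z(t)$ count the atoms of block $z$ with probability greater than $t$. Put
$$D(t)=\sum_z(m_z-1)N_z(t),\qquad f(u)=e^{-u}D(e^{-u}).$$
By (6) and $\sum_z(m_z-1)=0$, the function $f$ vanishes outside $[0,\alpha n]$. Its Fourier transform is $\Phi(\tau)/(1+\mathrm i\tau)$. Cauchy–Schwarz and Plancherel's theorem, with (7) and (8), give
$$\int_0^\infty|D(t)|\,dt=\|f\|_1\le\Big(\frac{\alpha n}{2\pi}\int\frac{|\Phi(\tau)|^2}{1+\tau^2}\,d\tau\Big)^{1/2}\le e^{-c_2n}$$
for a constant $c_2>0$ and all large $n$.

Round each $m_z$ up or down to an integer $m'_z$, preserving the sum and leaving zeros unchanged. Since $\int_0^\infty N_z(t)\,dt=p(z)$, this increases $\int|D|$ by at most $(J+2)e^{-\beta n/2}$. Form a list containing $m'_z$ copies of the probabilities in each block $z$. It has exactly $N$ entries. Assign them to the atoms in the same order of magnitude as the values of $p$.

The $\ell^1$ distance between two sorted lists of equal length is the integral of the absolute difference of their counting functions. So the new list is exponentially close to $p$. Normalising it at most doubles the distance, and gives $q$.

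It remains to draw a CEG for $q$. At the root, choose one of the at most $J+2$ retained blocks, with probability proportional to $m'_zp(z)$. Next choose uniformly among its $m'_z$ copies. To do this, take a chain of vertices $u_l,\dots,u_0$, where $l=\lfloor\log_2m'_z\rfloor$, with two equally likely edges between consecutive vertices. Enter it at $u_j$ with probability $2^j/m'_z$ whenever $2^j$ occurs in the binary expansion of $m'_z$. Finally generate the $|I|$ independent variables with distributions $p_i(\cdot\mid z)$. Each retained block needs $O(n)$ edges, so $\sigma(q)=O(n^2)$.

*Part 2.* Fix atoms $x,z,y,y'$ that violate the conclusion of definition 4. Then
$$\Lambda=\ln\frac{p(x)p(z)}{p(y)p(y')}$$
is an integer combination of logarithms of primitives, in which some primitive $\theta$ has a coefficient $a\ne0$. Let $\theta'$ be another entry of the same row, with coefficient $a'$. Given all the other primitives, $\xi=\theta/(\theta+\theta')$ is uniform on $(0,1)$, and
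$$\Lambda=a\ln\xi+a'\ln(1-\xi)+\text{constant},\qquad \frac{d\Lambda}{d\xi}=\frac{a-(a+a')\xi}{\xi(1-\xi)}.$$
Let $\eta=N^{-10}$. Outside an interval of length $2\sqrt\eta$, this derivative has modulus at least $4\sqrt\eta$. It has constant sign on each of the at most two remaining intervals. Hence $P(|\Lambda|\le\eta)\le3\sqrt\eta$.

With probability at least $1-3/N$, all such quadruples therefore have $|\Lambda|>\eta$. If (6) also holds and $\|p-q\|_1\le e^{-\alpha n}\eta/8$, then $|\ln(q(x)/p(x))|\le\eta/4$ for every $x$. So $q$ has the exchange property, and theorem 1 applies. ■

For example, orient a 3-regular expander acyclically. Its moral graph has degree at most nine and pathwidth proportional to $n$. With high probability, the size needed rises from $O(n^2)$ at error $e^{-cn}$ to $2^{\Omega(n)}$ at error $e^{-Cn}$.

## 6 Discussion

For generic tables, a large width is a property of the unordered list of atomic probabilities, and no choice of variables hides it. The large savings available to a CEG, as in the example of the introduction, must come from special relations among the primitives. Theorem 3 adds a caution about model search. If the event tree is unrestricted, a small CEG can fit so well that exponentially many observations are needed to reject it, even though every exact CEG is exponentially large.

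Injectivity is essential to the lower bounds. If $X$ were only required to be a function of the path, we could draw one independent variable for each row of each table and compute $X$ from these. That CEG has one edge for each primitive probability.

Our results have several limits. The constant $c_0$ is very small and we have not tried to optimise it. Theorem 2 concerns exact representation, and we do not know whether it persists at error $e^{-Cn}$. It also does not cover sum-product networks whose branches decompose the new variables along different trees. Finally, the change of variables in theorem 3 is obtained by sorting $k^n$ numbers. It would be interesting to know how much of that gain is available from transformations that can be computed quickly.

## References

[1] N. Alon and P. Frankl. The maximum number of disjoint pairs in a family of subsets. *Graphs and Combinatorics*, 1:13–21, 1985.

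[2] A. Amarilli, F. Capelli, M. Monet, and P. Senellart. Connecting knowledge compilation classes and width parameters. *Theory of Computing Systems*, 64:861–914, 2020.

[3] I. Balla, L. Hambardzumyan, and I. Tomon. Factorization norm and an inverse theorem for MaxCut. Preprint, 2025.

[4] R. van den Berg, A. A. Gritsenko, M. Dehghani, C. K. Sønderby, and T. Salimans. IDF++: Analyzing and improving integer discrete flows for lossless compression. arXiv:2006.12459, 2020.

[5] D. Bienstock, N. Robertson, P. Seymour, and R. Thomas. Quickly excluding a forest. *Journal of Combinatorial Theory B*, 52:274–283, 1991.

[6] V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. In *Proceedings of the 24th Conference on Uncertainty in Artificial Intelligence*, 2008.

[7] C. Daskalakis and C. Papadimitriou. Sparse covers for sums of indicators. *Probability Theory and Related Fields*, 162:679–705, 2015.

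[8] I. Glasser, R. Sweke, N. Pancotti, J. Eisert, and J. I. Cirac. Expressive power of tensor-network factorizations for probabilistic modeling. arXiv:1907.03741, 2019.

[9] C. Görgen and J. Q. Smith. Equivalence classes of staged trees. *Bernoulli*, 24:2676–2692, 2018.

[10] L. M. Kirousis and C. H. Papadimitriou. Searching and pebbling. *Theoretical Computer Science*, 47:205–218, 1986.

[11] B. Komarath, A. Pandey, and C. S. Rahul. Graph homomorphism polynomials: algorithms and complexity. arXiv:2011.04778, 2020.

[12] S. Mengel and R. Wallon. Graph width measures for CNF-encodings with auxiliary variables. arXiv:1905.05290, 2019.

[13] A. Painsky, S. Rosset, and M. Feder. Generalized independent component analysis over finite alphabets. *IEEE Transactions on Information Theory*, 62:1038–1053, 2016.

[14] G. Papamakarios, E. Nalisnick, D. J. Rezende, S. Mohamed, and B. Lakshminarayanan. Normalizing flows for probabilistic modeling and inference. *Journal of Machine Learning Research*, 22, 2021.

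[15] P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory B*, 58:22–33, 1993.

[16] J. Q. Smith and P. E. Anderson. Conditional independence and chain event graphs. *Artificial Intelligence*, 172:42–68, 2008.

[17] D. Tran, K. Vafa, K. K. Agrawal, L. Dinh, and B. Poole. Discrete flows: invertible generative models of discrete data. arXiv:1905.10347, 2019.

[18] Z. Zhang and R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 44:1440–1452, 1998.
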